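\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Fully lifted RDT determines the largest average submatrix value\\ in all dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest average $\xi$ of a $k_1\times k_2$ submatrix of an $m\times n$ standard Gaussian matrix. Stojnic bounded $\E\xi$ from above using plain and lifted Random Duality Theory (RDT). Recent work on non-convex spin glasses describes its limit when all four dimensions are proportional. We prove the following. 1) A fully lifted random dual, built from scalar Gaussian integrals, bounds $\sqrt{k_1k_2}\,\E\xi$ from above at every finite size. 2) The error of this bound is at most $CS^{3/10}$, where $S$ is the logarithm of the number of submatrices and $C$ is absolute. No relation among the dimensions is needed, and the main term has order $S^{1/2}$ when $k_1\le m/2$ and $k_2\le n/2$. 3) An explicit bound strictly improves lifted RDT for all parameters, so lifted RDT is never tight. 4) In the square case $k=\beta n$, the error of the lifted RDT bound on $\sqrt k\,\E\xi$ has exact order $\beta^{3/8}$ as $\beta\to0$ and $(1-\beta)^3\log^{3/2}\frac1{1-\beta}$ as $\beta\to1$. We locate the leading constants within a factor $\pi$.
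\end{abstract}

\noindent\textbf{Index Terms: Largest average submatrix; Random duality theory; Bipartite spin glasses.}

\section{Introduction}

The largest average submatrix problem asks for $k_1$ rows and $k_2$ columns of a matrix whose common entries have the greatest mean. It comes from biclustering \cite{SWPN}. With Gaussian entries it is also a standard example for comparing the optimum of a random problem with what efficient algorithms attain \cite{GL,BGG}. Any such comparison requires the optimal value.

Stojnic \cite{Sto} recently gave two upper bounds on this value by Random Duality Theory (RDT). We place both in a hierarchy of upper bounds and show that the hierarchy is tight, up to one error term that covers all shapes and sizes. We then measure how far the bounds of \cite{Sto} are from the truth. Precise statements follow the notation of the next section.

\section{Preliminaries, prior work, and contributions}

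\subsection{Mathematical setup}

Let $A\in\R^{m\times n}$ have independent standard normal entries, and let $1\le k_1<m$ and $1\le k_2<n$. Put
\[
\xi=\frac1{k_1k_2}\max_{|I_1|=k_1,\,|I_2|=k_2}\ \sum_{i\in I_1,\,j\in I_2}A_{ij},\qquad
V=\sqrt{k_1k_2}\,\E\xi,\qquad S=\log\left[\binom m{k_1}\binom n{k_2}\right].
\]
Then $S>1$, and the usual bound on Gaussian maxima gives $V\le\sqrt{2S}$. We write $n_1=m$, $n_2=n$ and $\delta_i=k_i/n_i$. The \emph{linear regime} is the limit $n\to\infty$ with $m/n\to\alpha$, $k_1/n\to\beta_1\in(0,\alpha)$ and $k_2/n\to\beta_2\in(0,1)$. The \emph{square case} is $m=n$, $k_1=k_2=k$, and there $\beta=k/n$.

Throughout, $Z$ is standard normal with density $\phi$ and distribution function $\Phi$. The letter $C$ denotes absolute constants.

\subsection{Relevant prior work}

\noindent\underline{\textbf{\emph{Sublinear regime:}}} Sun and Nobel \cite{SN} studied the largest size of a submatrix with a prescribed average. Bhamidi, Dey and Nobel \cite{BDN} found the limit law of $\xi$ in the square case for $k$ up to order $\log n/\log\log n$, and its first order value for $\log k=o(\log n)$. Algorithms, barriers and tensor versions are treated in \cite{GL,BGG,HK}.

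\medskip
\noindent\underline{\textbf{\emph{Linear regime:}}} Replica predictions appear in \cite{EKOZ}, and a Parisi formula for principal submatrices is proved in \cite{GJS}. For $\gamma\ge0$ let
\begin{equation}\label{eq:f}
f_\delta(\gamma)=\min_{\nu\in\R}\Big\{\nu+\frac1{\delta\gamma}\log\E e^{\gamma(Z-\nu)_+}\Big\},
\end{equation}
where $\gamma^{-1}\log\E e^{\gamma X}$ means $\E X$ at $\gamma=0$. In our normalization, the lifted RDT bound of \cite[Theorems 4 and 6]{Sto} reads
\begin{equation}\label{eq:U}
V\le U:=\min_{c\ge0}\Big\{\sum_{i=1}^2\sqrt{k_i}\,f_{\delta_i}\big(c/\sqrt{k_i}\big)-\frac c2\Big\}.
\end{equation}
The choice $c=0$ is plain RDT. No lower bound is proved in \cite{Sto}.

\medskip
\noindent\underline{\textbf{\emph{Non-convex spin glasses:}}} The number $V$ is the ground state energy of a bipartite spin glass with fixed magnetizations. Following \cite{CIM,Ho}, Boursier and Mourrat \cite{BM} and Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM} identified the limit free energy of such models. Chen and Sen \cite{CS} express the constrained ground state as a zero temperature limit of solutions of a Hamilton--Jacobi equation. In the linear regime, therefore, the existence of $\lim\sqrt n\,\E\xi$ and a variational description of it are known.

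At fixed temperature, Camilli, Contucci and Mingione \cite{CCM} prove a finite size error $O(n^{-1/4})$ for centered Ising spins, and they note the same scale in \cite{BM}. Their constant is quadratic in the inverse temperature, so their bound yields $O(n^{-1/8})$ for ground states. These results concern proportional dimensions.

\subsection{Our contributions}

\begin{itemize}
\item \emph{A formula for all dimensions.} In \eqref{eq:P} we define a quantity $P$ through scalar Gaussian integrals. Its first two levels contain plain and lifted RDT. Theorem \ref{thm:main} shows that, for all $m,n,k_1,k_2$,
\[
P-CS^{3/10}\le V\le P.
\]
This covers linear, sublinear and mixed sizes and arbitrary aspect ratios. In the linear regime the relative error is $O(n^{-1/5})$.
\item \emph{A better explicit bound.} Theorem \ref{thm:explicit} improves \eqref{eq:U} strictly for every choice of parameters, including at every point of the linear regime.
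\item \emph{The error of lifted RDT.} Theorem \ref{thm:cubic} gives the exact order of $U-P$ in the square case at both ends of the range of $\beta$. It also gives the leading correction to the first moment bound, with its constant.
\end{itemize}

Several ideas are borrowed. The dual functional is the zero temperature bipartite form of the functional of Parisi and Guerra \cite{Gue}; in RDT such functionals are called fully lifted \cite{StoFL}. Concavity in the covariance, and the use of its two tangent planes, are from \cite{BCHIM}. Deriving overlap concentration from log-concavity and symmetry follows \cite{Ho,BM,BCHIM,CCM} and the work cited there. The new ingredients are a concentration estimate free of both dimension and temperature (Lemma \ref{lem:conc}), a scalar reduction uniform in the sparsity (Lemma \ref{lem:scalar}), and the analysis of Section \ref{sec:explicit}. We prove every spin glass statement that we use.

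\section{Determining $\xi$ via fully lifted RDT}

We follow the four steps of RDT: represent the problem, find a random dual, evaluate it, and check strong duality. We use Pr\'ekopa's theorem \cite{Pre}: integrating a log-concave function over some of its variables gives a log-concave function of the others.

\subsection{Algebraic representation}

Let $\cS_y\subset\R^m$ and $\cS_x\subset\R^n$ consist of the unit vectors with entries in $\{0,k_1^{-1/2}\}$ and $\{0,k_2^{-1/2}\}$, respectively. With $\cT=\cS_x\times\cS_y$ we have $V=\E\max_{(x,y)\in\cT}y^TAx$. The overlaps of $\sigma=(x,y)$ and $\sigma'=(x',y')$ are $R_x=x^Tx'$ and $R_y=y^Ty'$. Both lie in $[0,1]$.

Fix $r\ge0$ and levels $0=c_0<c_1<\dots<c_r$. For a Lipschitz function $Q$ of independent standard Gaussian blocks $Z_0,\dots,Z_r$, define
\begin{equation}\label{eq:rec}
Q_r=Q,\qquad Q_{l-1}=\frac1{c_l}\log\E_{Z_l}e^{c_lQ_l},\qquad \cN_c[Q]=\E Q_0 .
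\end{equation}
The operator $\cN_c$ is monotone, and it is additive over functions of disjoint sets of coordinates. For $\theta\in(0,\infty]$, the \emph{$\theta$-maximum} of numbers $v_i$ is $\theta^{-1}\log\sum_ie^{\theta v_i}$, read as $\max_iv_i$ when $\theta=\infty$.

Now take a finite $\theta=c_{r+1}>c_r$ and put $\Delta_j=c_{j+1}-c_j$. Let $Z_0=(A,g_0,h_0)$ and $Z_l=(g_l,h_l)$, with $g_l\in\R^n$ and $h_l\in\R^m$. For $t,a_l,b_l\ge0$ set
\[
H(\sigma)=\sqrt t\,y^TAx+\sum_{l=0}^r\big(\sqrt{a_l}\,g_l^Tx+\sqrt{b_l}\,h_l^Ty\big),\qquad F(t,a,b)=\cN_c[Q],
\]
where $Q$ is the $\theta$-maximum of $H$ over $\cT$. Then $V\le F(1,0,0)\le V+S/\theta$.

Let $\hP$ be the law of $(Z_0,\dots,Z_r,\sigma)$ whose density, with respect to Gaussian measure times counting measure, is
\begin{equation}\label{eq:tilt}
e^{\theta(H(\sigma)-Q_r)}\prod_{l=1}^re^{c_l(Q_l-Q_{l-1})}=\exp\Big(\theta H(\sigma)-\sum_{j=0}^r\Delta_jQ_j\Big).
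\end{equation}
The law of $Z_0$ is unchanged. Write $\hE_j$ and $\Cov_j$ for conditioning on $Z_0,\dots,Z_j$. Let $\pi_j\in\R^\cT$ be the conditional law of $\sigma$, and let $\pi_{r+1}$ be the point mass at $\sigma$. The bracket $\langle\cdot\rangle_j$ averages over two independent samples from $\pi_j$ and then over $\hP$. Put
\[
\bar p_j=\langle R_x\rangle_j=\hE\|\hE_jx\|^2,\qquad \bar q_j=\langle R_y\rangle_j=\hE\|\hE_jy\|^2 .
\]
These sequences are nondecreasing and lie in $[0,1]$. For any sequence $p$ we write $\dot p_l=p_l-p_{l-1}$, with $p_{-1}=0$.

\begin{lemma}\label{lem:der}
The function $F$ is continuously differentiable up to the boundary, with
\begin{equation}\label{eq:der}
\partial_tF=\frac12\sum_{j=0}^r\Delta_j\langle1-R_xR_y\rangle_j,\qquad
\partial_{a_l}F=\frac{c_l}2+\frac12\sum_{j=l}^r\Delta_j(1-\bar p_j).
\end{equation}
The formula for $\partial_{b_l}F$ has $\bar q$ in place of $\bar p$. Consequently, for any sequences $p,q$,
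\begin{multline}\label{eq:sum}
\partial_tF-\sum_{l=0}^r\big(\dot q_l\,\partial_{a_l}F+\dot p_l\,\partial_{b_l}F\big)\\
=\frac\theta2(2-p_r-q_r)-\frac12\sum_{j=0}^r\Delta_j(1-p_jq_j)-\frac12\sum_{j=0}^r\Delta_j\big\langle(R_x-p_j)(R_y-q_j)\big\rangle_j .
\end{multline}
\end{lemma}

\begin{proof}
View $Q_l$ as a function of the vector in $\R^\cT$ formed by the terms of $H$ that involve $Z_0,\dots,Z_l$. Differentiating \eqref{eq:rec} gives $\nabla Q_{l-1}=\hE_{l-1}\nabla Q_l$ and $\nabla^2Q_{l-1}=\hE_{l-1}\nabla^2Q_l+c_l\Cov_{l-1}(\nabla Q_l)$. Hence
\begin{equation}\label{eq:hess}
\nabla Q_l=\pi_l,\qquad\nabla^2Q_l=\sum_{j=l}^rc_{j+1}\hE_l(\pi_{j+1}-\pi_j)(\pi_{j+1}-\pi_j)^T .
\end{equation}
In particular $Q_l$ is convex, with bounded gradient and Hessian.

The level $l$ part of $H$ has covariance $\mathbf 1_{\{l=0\}}tR_xR_y+a_lR_x+b_lR_y$. Let $K$ be one of these three kernels, so that $\langle K\rangle_{r+1}=1$. By the heat equation, the derivative of $F$ when this covariance moves in direction $K$ is
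\begin{align*}
\frac12\hE\tr\big[K(\nabla^2Q_l+c_l\pi_l\pi_l^T)\big]
&=\frac{c_l}2\langle K\rangle_l+\frac12\sum_{j=l}^rc_{j+1}\big(\langle K\rangle_{j+1}-\langle K\rangle_j\big)\\
&=\frac\theta2-\frac12\sum_{j=l}^r\Delta_j\langle K\rangle_j .
\end{align*}
This is continuous in $(t,a,b)$ and gives \eqref{eq:der}. It also gives $2\sum_l\dot q_l\partial_{a_l}F=\theta q_r-\sum_j\Delta_jq_j\bar p_j$ and the symmetric identity, from which \eqref{eq:sum} follows.
\end{proof}

\subsection{Determining the fully lifted random dual}

A \emph{path} is a sequence $0\le p_0\le\dots\le p_r=1$. For paths $p,q$ put $h(p)=\sum_l\sqrt{\dot p_l}\,h_l$ and $g(q)=\sum_l\sqrt{\dot q_l}\,g_l$. Define
\begin{gather*}
\tilde\psi_1(c,p)=\cN_c\Big[\max_{y\in\cS_y}h(p)^Ty\Big],\qquad
\tilde\psi_2(c,q)=\cN_c\Big[\max_{x\in\cS_x}g(q)^Tx\Big],\\
\tilde\cL(c,p,q)=\tilde\psi_1(c,p)+\tilde\psi_2(c,q)-\frac12\sum_{j=0}^{r-1}(c_{j+1}-c_j)(1-p_jq_j).
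\end{gather*}
We write $\tilde\psi_i^\theta$ when the maximum is replaced by the $\theta$-maximum.

\begin{theorem}\label{thm:upper}
For all dimensions, all levels $c$ and every path $p$, we have $V\le\sup_q\tilde\cL(c,p,q)$.
\end{theorem}

Slepian's lemma, used in \cite{Sto}, is replaced here by the following concavity property. It is a case of \cite[Theorem 5.1]{BCHIM}. Our configurations can be exchanged in pairs, which allows a short proof. For a similar exchange argument with unconstrained spins see \cite[Section 5]{PL}, where the concavity is attributed to Pei.

\begin{lemma}\label{lem:concave}
The function $F$ is jointly concave in $(t,a,b)$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\Omega$ be a finite set. Let $B\in\R^\Omega$ be a linear image of a vector with a log-concave density. Let $X_s$ be an independent centered Gaussian vector with covariance $K+sD$, $s\in[0,1]$. Assume that any two points of $\Omega$ are exchanged by a permutation that preserves $K$, $D$ and the law of $B$. We claim that $\E\max_uY_u$ is concave in $s$, where $Y=B+X_s$.

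By scaling, it suffices to treat $\zeta(s)=\E\log\sum_ue^{Y_u}$. Let $\langle\cdot\rangle$ average over independent samples $u_1,u_2,\dots$ from the weights $G_u=e^{Y_u}/\sum_ve^{Y_v}$, and write $D_{ij}=D_{u_iu_j}$. The diagonal of $D$ is constant, so two Gaussian integrations by parts give
\[
\zeta'=\tfrac12\E\langle D_{11}-D_{12}\rangle,\qquad
\zeta''=-\tfrac12\E\langle D_{12}^2-4D_{12}D_{13}+3D_{12}D_{34}\rangle .
\]
Fix $u,v\in\Omega$, put $w_o=D_{uo}-D_{vo}$, and consider
\[
\eta_{uv}(z)=\E\Big[e^{Y_u+Y_v}\Big(\sum_oe^{Y_o+zw_o}\Big)^{-2}\Big].
\]
This function is log-concave by Pr\'ekopa's theorem. It is even, because exchanging $u$ and $v$ sends $w$ to $-w$. Therefore
\[
0\ge\eta_{uv}''(0)=\E\big[G_uG_v\big(6\langle w\rangle^2-2\langle w^2\rangle\big)\big].
\]
We have $\sum_{u,v}G_uG_v\langle w\rangle^2=2\langle D_{12}D_{13}-D_{12}D_{34}\rangle$ and $\sum_{u,v}G_uG_v\langle w^2\rangle=2\langle D_{12}^2-D_{12}D_{13}\rangle$. Summing over $u,v$ thus gives $8\zeta''\le0$.

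\emph{Step 2.} Take a rooted tree of depth $r$ with branching numbers $N_1,\dots,N_r$. Put an independent copy of $Z_l$ at each node of depth $l$. For a leaf $\lambda$, let $H^\lambda$ be $H$ evaluated along its branch. Attach independent standard Gumbel variables $\varepsilon$ to the non-root nodes and to the pairs $(\sigma,\lambda)$, and set
\[
Y_{\sigma,\lambda}=H^\lambda(\sigma)+\sum_{l=1}^r\frac{\varepsilon_{\lambda|l}}{c_l}+\frac{\varepsilon_{\sigma,\lambda}}\theta ,
\]
where $\lambda|l$ is the ancestor of depth $l$. The Gumbel density is log-concave. Row permutations, column permutations and tree automorphisms together exchange any two indices. The Gaussian covariance is invariant under them and linear in $(t,a,b)$. By Step 1, $\E\max Y$ is concave in $(t,a,b)$.

For fixed numbers $v_i$, the variable $\max_i(v_i+\varepsilon_i/c)$ has the law of $c^{-1}\log\sum_ie^{cv_i}+\varepsilon/c$. Maximizing over $\sigma$ therefore leaves $Q_r+\varepsilon'/\theta$ at each leaf, besides the node variables. Maximizing next over the children of a node of depth $r-1$ leaves
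\[
\frac1{c_r}\log\sum_{i\le N_r}e^{c_rQ_r^{(i)}+(c_r/\theta)\varepsilon_i'}+\frac{\varepsilon''}{c_r},
\]
with new independent Gumbel variables. The summands are integrable because $c_r<\theta$. Subtract $c_r^{-1}\log N_r$ and let $N_r\to\infty$. By the law of large numbers, the first term tends to $Q_{r-1}$ plus a constant that does not depend on $(t,a,b)$. The convergence holds in $L^1$: the logarithm of a sample mean lies between the sample mean of the logarithms and the sample mean itself, and both are uniformly integrable. Repeating this for $N_{r-1},\dots,N_1$ shows that $F$ is an iterated limit of concave functions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Bound $F(1,0,0)$ by the tangent plane at $(0,\dot q,\dot p)$. At that point the $x$ and $y$ systems are independent under $\hP$. By \eqref{eq:sum},
\begin{equation}\label{eq:tan}
V\le\tilde\psi_1^\theta(c,p)+\tilde\psi_2^\theta(c,q)-\frac12\sum_{j=0}^{r-1}\Delta_j(1-p_jq_j)-\frac12\sum_{j=0}^r\Delta_j(\bar p_j-p_j)(\bar q_j-q_j).
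\end{equation}
Here $\bar q$ depends on $p$ but not on $q$. We may therefore choose $q_j=\bar q_j$ for $j<r$. The last sum reduces to $\Delta_r(1-\bar p_r)(1-\bar q_r)\ge0$, so $V\le\sup_q\tilde\cL(c,p,q)+S/\theta$. Let $\theta\to\infty$.
\end{proof}

\subsection{Handling the fully lifted random dual}

Let $Z(p)=\sum_l\sqrt{\dot p_l}\,Z_l$ with scalar blocks $Z_l$, and define
\[
\psi_i(c,p)=\inf_{\nu\in\R}\Big\{\nu\sqrt{k_i}+n_i\,\cN_c\Big[\frac{(Z(p)-\nu)_+}{\sqrt{k_i}}\Big]\Big\}.
\]
Our formula for $V$ is
\begin{equation}\label{eq:P}
P=\inf_{r,\,c,\,p}\ \sup_q\Big\{\psi_1(c,p)+\psi_2(c,q)-\frac12\sum_{j=0}^{r-1}(c_{j+1}-c_j)(1-p_jq_j)\Big\},
\end{equation}
where $p$ and $q$ range over paths. Put $\ell_\theta(u)=\theta^{-1}\log(1+e^{\theta u})$ and $\ell_\infty(u)=u_+$. We write $\psi_i^\theta$ when the argument of $\cN_c$ is replaced by $\ell_\theta\big((Z(p)-\nu)/\sqrt{k_i}\big)$.

\begin{lemma}\label{lem:scalar}
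For all $c,p$ and all $\theta\in(c_r,\infty]$ with $\theta\ge1$,
\[
0\le\psi_i^\theta(c,p)-\tilde\psi_i^\theta(c,p)\le C+\tfrac12\log S .
\]
\end{lemma}

\begin{proof}
Write $N=n_i$ and $k=k_i$. For a field $u\in\R^N$, let $J(u)$ be the $\theta$-maximum of $k^{-1/2}\sum_{j\in I}u_j$ over sets $I$ of size $k$. Let
\[
J^\nu(u)=\nu\sqrt k+\sum_j\ell_\theta\big((u_j-\nu)/\sqrt k\big).
\]
This is the $\theta$-maximum of $\nu\sqrt k+k^{-1/2}\sum_{j\in I}(u_j-\nu)$ over all sets $I$. Thus $J\le J^\nu$. Since $\tilde\psi_i^\theta=\cN_c[J]$ and $\psi_i^\theta=\inf_\nu\cN_c[J^\nu]$, the first inequality follows.

\emph{Levels above $1$.} Let $l$ be the last index with $c_l\le1$, and run \eqref{eq:rec} down to level $l$. Now let $u$ be the field accumulated up to that level; its coordinates are independent $N(0,p_l)$ variables. Then
\[
J^\nu_l=W(\nu,u):=\nu\sqrt k+k^{-1/2}\sum_j\chi(u_j-\nu),
\]
where $\chi$ is convex, $0\le\chi'\le1$, and $\chi(z)-z_+$ is bounded. Let $\hat\nu(u)$ be the largest minimizer of $W(\cdot,u)$. We claim that
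\begin{equation}\label{eq:high}
J_l(u)\ge W(\hat\nu(u),u)-\log(C\sqrt S).
\end{equation}
If $\theta=\infty$ and $p_l=1$, then $\chi(z)=z_+$ and $J_l=\min_\nu W$. Otherwise $\chi$ is smooth and $\sum_j\chi'(u_j-\hat\nu)=k$.

In that case fix $u$ and $\nu=\hat\nu(u)$. Tilt the remaining blocks by $\prod_{j>l}e^{c_j(J^\nu_j-J^\nu_{j-1})}$. Then sample $I$ from the Gibbs weights of $J^\nu$, taking the maximizing set if $\theta=\infty$. The events $\{j\in I\}$ are independent, with probabilities $\chi'(u_j-\nu)$. So $|I|$ has mean $k$ and variance at most $\min(k,N-k)\le2S$. If a sum of independent Bernoulli variables has an integer mean, that mean is a mode \cite{Dar}. Chebyshev's inequality therefore gives $\mathbb P(|I|=k)\ge1/(C\sqrt S)$.

Put $E_j=J_j-J_j^\nu$. Since $\theta\ge1$, $e^{E_r}$ is at least the probability of $|I|=k$ given all blocks. For $j>l$, with tilted conditional expectations, we have
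\[
E_{j-1}=c_j^{-1}\log\E_{j-1}e^{c_jE_j}\ge\log\E_{j-1}e^{E_j},
\]
because $c_j>1$. Hence $e^{E_l}\ge\mathbb P(|I|=k)$, which proves \eqref{eq:high}.

\emph{Levels up to $1$.} Jensen's inequality gives $\cN_c[J]\ge\E J_l$ and $\cN_c[J^\nu]\le\log\E e^{W(\nu,u)}$. Put $\gamma=k^{-1/2}$. The quantity $\log\E e^{\gamma\chi(u_1-\nu)}$ is at most the mean of $\gamma\chi(u_1-\nu)$ under the law tilted by $e^{\gamma\chi(u_1-\nu)}$. That law is stochastically below $N(\gamma p_l,p_l)$, since the likelihood ratio is nonincreasing. So
\[
\cN_c[J^\nu]\le\E W(\nu-\gamma,u)+1 .
\]

It remains to exchange the minimum and the expectation. Let $\nu_*$ minimize $\E W$, and put $W'=\partial_\nu W(\nu_*,u)$. Then $\E W'=0$ and $\Var W'\le(N/k)\E\chi'(u_1-\nu_*)=1$. The map $\hat\nu$ is nondecreasing in each coordinate and commutes with a common shift of the coordinates. It is therefore $1$-Lipschitz, and $\Var\hat\nu\le1$ by the Gaussian Poincar\'e inequality. By convexity,
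\[
\E\big[W(\nu_*,u)-W(\hat\nu,u)\big]\le\E\big[(\nu_*-\hat\nu)W'\big]=-\Cov(\hat\nu,W')\le1 .
\]
Together with \eqref{eq:high}, this completes the proof.
\end{proof}

\begin{corollary}\label{cor:up}
For all dimensions, $V\le P\le U$.
\end{corollary}

\begin{proof}
The first inequality follows from Theorem \ref{thm:upper} and Lemma \ref{lem:scalar}. In \eqref{eq:P}, the choice $r=0$ gives plain RDT. For $r=1$ and $p_0=0$, Jensen's inequality shows that the supremum is attained at $q_0=0$. Its value is the expression in \eqref{eq:U}.
\end{proof}

\subsection{Checking strong random duality}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $1\le k_1<m$ and $1\le k_2<n$,
\[
P-CS^{3/10}\le\sqrt{k_1k_2}\,\E\xi\le P .
\]
\end{theorem}

The proof uses a tangent plane at a point with $t=1$ and weak fields. Geometrically spaced levels keep all errors bounded as $\theta\to\infty$. Put
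\[
w=\sqrt{2S},\qquad M=\lceil w^{2/5}\rceil,\qquad\kappa_j=(1+M^{-2})^j,\qquad c_j=w(\kappa_j-1)\quad(0\le j\le r+1),
\]
where $r+1$ is a multiple of $M$. Then $\Delta_j=w\kappa_j/M^2$. Among any $M$ consecutive indices, the $\Delta_j$ differ by a factor of at most $e$. Also $\sum_{j\ge0}\kappa_j^{-1/2}\le4M^2$. Define
\[
z^\circ=(1,a^\circ,a^\circ),\qquad a_0^\circ=0,\qquad a_{j+1}^\circ=M^{-3}\kappa_j^{-1/2}\quad(0\le j<r),
\]
so that $\sum_la_l^\circ\le4/M$.

At any point with $t=1$, direct differentiation gives $2\partial_tF=\hE\,y^TAx\le V\le w$, because $A$ keeps its law under $\hP$. Since $R_xR_y\le\min(R_x,R_y)$, \eqref{eq:der} yields
\begin{equation}\label{eq:budget}
\sum_{j=0}^r\Delta_j(1-\bar p_j)\le w,\qquad\sum_{j=0}^r\Delta_j(1-\bar q_j)\le w .
\end{equation}

\begin{lemma}\label{lem:conc}
At $z^\circ$ we have $\sum_{j=0}^r\Delta_j\langle(R_x-\bar p_j)^2\rangle_j\le CM^{3/2}$. The same holds for $R_y$ and $\bar q_j$.
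\end{lemma}

\begin{proof}
Put $\mu_j=\hE_jx$, $\mu_{r+1}=x$ and $\bar p_{r+1}=1$. Let $D_j=\hE\|\mu_{j+1}-\mu_j\|^2=\bar p_{j+1}-\bar p_j$. Summation by parts in \eqref{eq:budget} gives
\begin{equation}\label{eq:D}
\sum_jc_{j+1}D_j\le w,\qquad\text{and hence}\qquad\sum_j\kappa_jD_j\le2 .
\end{equation}
As a function of the field $u=\sum_{l\le j}\sqrt{a_l^\circ}\,g_l$, $Q_j$ has gradient $\mu_j$. Let $\Gamma_j$ be its Hessian and $\lambda_j$ the largest eigenvalue of $\Gamma_j$. By \eqref{eq:hess}, $\Gamma_j\succeq c_{j+1}\Cov_j(x)$, with equality for $j=r$.

\emph{Step 1: the Hessians.} Let $j<r$, $a=a_{j+1}^\circ$, $c=c_{j+1}$ and $u'=u+\sqrt a\,g_{j+1}$. Condition on $Z_0,\dots,Z_j$, and fix a unit eigenvector $v$ for $\lambda_j$. Up to normalization, the conditional density of $(u',h_{j+1})$ depends on $u$ only through the factor $e^{u^Tu'/a}$. So, for a function $\zeta$ of $(u',h_{j+1})$, the derivative of $\hE_j\zeta$ in direction $v$ is $\Cov_j(\zeta,v^Tu')/a$.

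Apply this to $\hE_j\mu_{j+1}=\mu_j$ and to $\hE_ju'=u+ac\mu_j$, the latter being Gaussian integration by parts. We get
\[
\Cov_j(v^T\mu_{j+1},v^Tu')=a\lambda_j,\qquad\Var_j(v^Tu')=a+a^2c\lambda_j .
\]
With $d=\hE_j\|\mu_{j+1}-\mu_j\|^2$, Cauchy--Schwarz gives $\lambda_j^2\le d/a+cd\lambda_j$. Hence $\lambda_j\le cd+\sqrt{d/a}$. For the last level, $\hE\lambda_r\le\hE\tr\Gamma_r=c_{r+1}D_r$. By \eqref{eq:D} and $w\le M^{5/2}$,
\begin{equation}\label{eq:lam}
\sum_j\hE\lambda_j\le w+M^{3/2}\Big(\sum_j\kappa_jD_j\Big)^{1/2}\Big(\sum_j\kappa_j^{-1/2}\Big)^{1/2}\le4M^{5/2}.
\end{equation}

\emph{Step 2: removing one sample.} Put $Y_j=x^T\mu_j$. Conditioning on the first sample gives
\[
\langle(R_x-\bar p_j)^2\rangle_j=\Var Y_j+\hE\big[x^T\Cov_j(x)\,x\big],
\]
with variances under $\hP$. The last term is at most $\min(1,\hE\lambda_j/c_{j+1})$. We have $\sum_{j<M}\Delta_j\le ew/M$, and $\Delta_j/c_{j+1}\le e/M$ for $j\ge M$. By \eqref{eq:lam}, these terms contribute at most $CM^{3/2}$ to the weighted sum.

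\emph{Step 3: averaging over windows.} Split $\{0,\dots,r\}$ into windows $I$ of $M$ consecutive indices. Put $\Delta_I=\sum_{j\in I}\Delta_j$ and $Y_I=\Delta_I^{-1}\sum_{j\in I}\Delta_jY_j$.

Fix $I$ and $\sigma=(x,y)$. In the right side of \eqref{eq:tilt}, shift the argument $u$ of each $Q_j$, $j\in I$, by $zx$. The result is jointly log-concave in $z\in\R$ and the Gaussian blocks. By Pr\'ekopa's theorem, its Gaussian integral is log-concave in $z$. The second derivative of the logarithm at $z=0$ is thus nonpositive, which says that
\[
\Var(\Delta_IY_I\mid\sigma)\le\sum_{j\in I}\Delta_j\hE[x^T\Gamma_jx\mid\sigma].
\]
Row and column permutations preserve $\hP$ and $Y_I$, and they act transitively on $\cT$. So $\hE[Y_I\mid\sigma]$ is constant, and
\[
\Delta_I\Var Y_I\le\frac eM\sum_{j\in I}\hE\lambda_j .
\]
For $i,j\in I$ we have $\hE(Y_j-Y_i)^2\le\hE\|\mu_j-\mu_i\|^2\le\sum_{l\in I}D_l$. The same bound then holds for $\hE(Y_j-Y_I)^2$. Also $\Delta_I\le ew\kappa_l/M$ for each $l\in I$. Therefore
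\[
\sum_j\Delta_j\Var Y_j\le\frac{2e}M\sum_j\hE\lambda_j+\frac{2ew}M\sum_l\kappa_lD_l\le CM^{3/2}.
\]
The proof for $R_y$ is identical.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound is in Corollary \ref{cor:up}. For the lower bound, use the levels $c'=(c_1,\dots,c_{r+1})$ and the path $p=(\bar p_0,\dots,\bar p_r,1)$, with overlaps computed at $z^\circ$. Let $q=(q_0,\dots,q_r,1)$ be any path. Bound $e^{\theta\max}$ by the sum of exponentials and integrate the last Gaussian block. This gives
\[
\tilde\psi_1(c',p)+\tilde\psi_2(c',q)\le F(0,\dot q,\dot p)+\tfrac\theta2(2-p_r-q_r),
\]
where $F$ uses the increments with $l\le r$. Now bound $F(0,\dot q,\dot p)$ by the tangent plane at $z^\circ$ and apply \eqref{eq:sum}:
\[
\tilde\cL(c',p,q)\le F(z^\circ)-\sum_la_l^\circ(\partial_{a_l}F+\partial_{b_l}F)(z^\circ)+\frac12\sum_{j=0}^r\Delta_j\big\langle(R_x-\bar p_j)(R_y-q_j)\big\rangle_j .
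\]
Since $R_x-\bar p_j$ is centered, we may replace $q_j$ by $\bar q_j$ in the last sum. By Lemma \ref{lem:conc}, that sum is at most $CM^{3/2}$.

On the segment from $(1,0,0)$ to $z^\circ$, \eqref{eq:der} and \eqref{eq:budget} place $\partial_{a_l}F$ and $\partial_{b_l}F$ in $[c_l/2,(c_l+w)/2]$. So the other terms total at most $F(1,0,0)+w\sum_la_l^\circ$. Hence
\[
\sup_q\tilde\cL(c',p,q)\le V+\frac S\theta+\frac{4w}M+CM^{3/2}\le V+\frac S\theta+CS^{3/10}.
\]
By Lemma \ref{lem:scalar}, $P$ exceeds the left side by at most $C+\log S$. Finally let $r\to\infty$, so that $\theta=c_{r+1}\to\infty$.
\end{proof}

\begin{remark}\label{rem:scale}
(a) Suppose $\delta_1,\delta_2\le1/2$. Fix the rows, split the columns into $k_2$ groups of nearly equal size, and take the best column of each group. Doing the same with rows and columns exchanged shows that $V\ge\sqrt S/C$. Thus $V=(1-O(S^{-1/5}))P$ uniformly.

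(b) The variable $\sqrt{k_1k_2}\,\xi$ is $1$-Lipschitz in $A$. It therefore differs from $V$ by more than $s$ with probability at most $2e^{-s^2/2}$.

(c) Multiplying all four dimensions by an integer $\lambda$ multiplies $P$ and $U$ by $\sqrt\lambda$, as the substitution $c\to\sqrt\lambda\,c$ shows. If $V_\lambda$ is the value of the enlarged problem, Theorem \ref{thm:main} gives $V_\lambda/\sqrt\lambda\to P$.
\end{remark}

\section{Lowering the lifted RDT bound explicitly}\label{sec:explicit}

For $0\le\gamma<\vartheta<\infty$ define
\[
f_\delta(\gamma,\vartheta)=\min_\nu\Big\{\nu+\frac1{\delta\gamma}\log\E e^{\gamma\ell_\vartheta(Z-\nu)}\Big\},\qquad
d_\delta(\gamma,\vartheta)=\frac{\E\big[\ell_\vartheta'(1-\ell_\vartheta')e^{\gamma\ell_\vartheta}\big]}{\delta\,\E e^{\gamma\ell_\vartheta}} .
\]
In $d_\delta$, the functions are evaluated at $Z-\nu$ for the minimizing $\nu$. Here and in \eqref{eq:f}, the objective is coercive and has positive second derivative in $\nu$. So the minimizer is unique and depends smoothly on the parameters. For the minimizer $\nu$ in \eqref{eq:f}, put
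\begin{equation}\label{eq:rho}
\rho=\rho_\delta(\gamma)=\frac{\phi(\nu)}{\delta\,\E e^{\gamma(Z-\nu)_+}} .
\end{equation}

\begin{theorem}\label{thm:explicit}
Let $0\le c<\theta<\infty$, $\gamma_i=c/\sqrt{k_i}$ and $\vartheta_i=\theta/\sqrt{k_i}$. For all dimensions,
\begin{equation}\label{eq:explicit}
V\le P\le\sum_{i=1}^2\sqrt{k_i}\,f_{\delta_i}(\gamma_i,\vartheta_i)-\frac c2(1+\delta_1\delta_2)-\frac{\theta-c}2\,d_{\delta_1}(\gamma_1,\vartheta_1)\,d_{\delta_2}(\gamma_2,\vartheta_2).
\end{equation}
The infimum of the right side over $c$ and $\theta$ is strictly less than $U$. At every point of the linear regime, $\limsup V/\sqrt n<\lim U/\sqrt n$.
\end{theorem}

The gain from a finite $\theta$ reflects the familiar negative entropy of replica symmetric solutions at low temperature \cite{SK}. The next lemma quantifies it.

\begin{lemma}\label{lem:soft}
Let $\nu,\rho$ be as in \eqref{eq:rho}, and let $\Lambda=1+\gamma+|\nu|$. As $\vartheta/\Lambda\to\infty$, uniformly in $\delta$ and $\gamma$,
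\[
f_\delta(\gamma,\vartheta)\le f_\delta(\gamma)+\Big(\frac{\pi^2}6+o(1)\Big)\frac\rho{\vartheta^2},\qquad d_\delta(\gamma,\vartheta)\ge(1-o(1))\frac\rho\vartheta .
\]
\end{lemma}

\begin{proof}
Let $\E_*$ refer to the law of $u=Z-\nu$ tilted by $e^{\gamma u_+}$. Its density is $\delta\rho\,e^{\gamma u_+-\nu u-u^2/2}$. This is at most $\delta\rho\,e^{\Lambda|u|}$, and it equals $(1+o(1))\delta\rho$ when $|u|=O(1/\vartheta)$. The function $\epsilon(u)=\ell_\vartheta(u)-u_+=\vartheta^{-1}\log(1+e^{-\vartheta|u|})$ lies in $[0,1/\vartheta]$ and has integral $\pi^2/(6\vartheta^2)$. Using the same $\nu$ at finite $\vartheta$ gives
\[
f_\delta(\gamma,\vartheta)-f_\delta(\gamma)\le\frac1{\delta\gamma}\log\E_*e^{\gamma\epsilon}\le\frac{e^{\gamma/\vartheta}}\delta\E_*\epsilon ,
\]
and the first claim follows.

The objective in \eqref{eq:f} has second derivative at least $\phi(\nu')/(\delta\E e^{\gamma(Z-\nu')_+})$ at $\nu'$. This is $(1+o(1))\rho$ for $|\nu'-\nu|\le2/\vartheta$. Outside that interval, the objective therefore exceeds its minimum by at least $(2-o(1))\rho/\vartheta^2$. The finite $\vartheta$ objective is larger still, and $2>\pi^2/6$. So its minimizer $\nu'$ lies in the interval. Consequently $e^{\gamma\ell_\vartheta(Z-\nu')}=(1+o(1))e^{\gamma(Z-\nu)_+}$ uniformly in $Z$. Since $\ell_\vartheta'(1-\ell_\vartheta')(u)$ is a fixed probability density evaluated at $\vartheta u$, the second claim follows.
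\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Enlarge the dimensions by $\lambda$. Apply \eqref{eq:tan} with $r=1$, $p=q=(0,1)$ and parameters $\sqrt\lambda\,c$, $\sqrt\lambda\,\theta$. If $c=0$, use $r=0$ instead. For $r=1$, symmetry makes $\pi_0$ uniform, so $\bar p_0=\delta_2$ and $\bar q_0=\delta_1$. In both cases
\[
\frac{V_\lambda}{\sqrt\lambda}\le\frac{\tilde\psi_1^{\sqrt\lambda\theta}+\tilde\psi_2^{\sqrt\lambda\theta}}{\sqrt\lambda}-\frac c2(1+\delta_1\delta_2)-\frac{\theta-c}2(1-\bar p_r)(1-\bar q_r).
\]
The left side tends to $P$ by Remark \ref{rem:scale}(c). By Lemma \ref{lem:scalar}, the first term on the right tends to the sum in \eqref{eq:explicit}.

To identify $\bar p_r$, give the field on $x$ variance $a$ instead of $1$. Let $\zeta_\lambda(a)$ be the resulting $x$ part of $F/\sqrt\lambda$. It is concave by Lemma \ref{lem:concave}, and $2\zeta_\lambda'(1)=c+(\theta-c)(1-\bar p_r)$. Lemma \ref{lem:scalar}, applied after rescaling $c$ and $\theta$ by $\sqrt a$, shows that $\zeta_\lambda(a)$ converges to
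\[
\zeta(a)=\sqrt{k_2}\,\min_\nu\Big\{\nu+\frac1{\delta_2\gamma_2}\log\E e^{\gamma_2\ell_{\vartheta_2}(\sqrt aZ-\nu)}\Big\}.
\]
At the minimizer, the tilted mean of $\ell'$ is $\delta_2$. Also $\ell''=\vartheta_2\ell'(1-\ell')$. The heat equation then gives $2\zeta'(1)=c+(\theta-c)d_{\delta_2}$. Derivatives of concave functions converge wherever the limit is differentiable. Hence $1-\bar p_r\to d_{\delta_2}$, and likewise $1-\bar q_r\to d_{\delta_1}$. This proves \eqref{eq:explicit}.

Keeping a single vector in the definition of $\tilde\psi_i$ shows that $\sqrt{k_i}f_{\delta_i}(c/\sqrt{k_i})\ge c/2$. So the minimum in \eqref{eq:U} is attained. Take a minimizing $c$ and let $\theta$ grow. By Lemma \ref{lem:soft}, the right side of \eqref{eq:explicit} is at most
\[
U+O(\theta^{-2})-(1-o(1))\frac{\sqrt{k_1k_2}\,\rho_{\delta_1}(\gamma_1)\rho_{\delta_2}(\gamma_2)}{2\theta}.
\]
This is less than $U$ for large $\theta$.

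In the linear regime, scale $c$ and $\theta$ by $\sqrt n$ and divide by $\sqrt n$. Both bounds converge to the same expressions with $(m,n,k_1,k_2)$ replaced by $(\alpha,1,\beta_1,\beta_2)$. The preceding computation applies to these expressions unchanged.
\end{proof}

The term $\delta_1\delta_2$ alone lowers the values $10.677$ and $6.239$ of \cite[Table 2]{Sto}, for $\beta=0.1$ and $\beta=0.2$, to about $10.65$ and $6.21$. The last term of \eqref{eq:explicit} gives an improvement even where the optimal $c$ in \eqref{eq:U} is zero.

\subsection{Handling small and large square submatrices}

In the square case, $U/\sqrt k$ and $P/\sqrt k$ depend only on $\beta=k/n$. Put
\[
L=\log\frac1{\min(\beta,1-\beta)},\qquad
\cH=\log\frac1\beta+\frac{1-\beta}\beta\log\frac1{1-\beta},\qquad
\rho_*=\begin{cases}\dfrac{e^{-3/8}}{\sqrt{2\pi}}\,\beta^{1/8},&\beta\le\frac12,\\[2mm](1-\beta)\sqrt{2L},&\beta>\frac12.\end{cases}
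\]

\begin{theorem}\label{thm:cubic}
As $\beta\to0$ or $\beta\to1$,
\begin{equation}\label{eq:cubic}
\Big(\frac3{16\pi^2}-o(1)\Big)\rho_*^3\le\frac{U-P}{\sqrt k}\le\Big(\frac3{16\pi}+o(1)\Big)\rho_*^3 .
\end{equation}
Moreover, as $\beta\to0$, we have $U/\sqrt k=2\sqrt\cH-(\frac83+o(1))\rho_*/L$.
\end{theorem}

We bound $P$ from below with a martingale. The next lemma is the easy half of the control representation of Auffinger and Chen \cite{AC}, used as in Mourrat's un-inverted Parisi formula \cite{Mou}.

\begin{lemma}\label{lem:mart}
Let $B$ be a Brownian motion in a filtration $(\mathcal F_s)_{s\le1}$. Let $X\in\{0,1\}$ be $\mathcal F_1$-measurable with mean $\beta$. Put $X_s=\E[X\mid\mathcal F_s]$ and $R(s)=\E X_s^2/\beta$. Then, for $c_j=\sqrt k\,\gamma_j$,
\begin{equation}\label{eq:mart}
\frac{\psi_i(c,p)}{\sqrt k}\ge\frac{\E[XB_1]}\beta+\frac12\sum_{j=0}^{r-1}(\gamma_{j+1}-\gamma_j)\int_{p_j}^1R(s)\,ds .
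\end{equation}
If $\int_t^1(R(s)-s)\,ds\ge0$ for all $t\in[0,1]$, then $P/\sqrt k\ge2\E[XB_1]/\beta$.
\end{lemma}

\begin{proof}
Let $\gamma(s)=\gamma_l$ on $(p_{l-1},p_l)$. Let $v$ solve $v_s+\frac12(v_{zz}+\gamma v_z^2)=0$ with $v(1,z)=(z-\nu)_+$. The Cole--Hopf transform gives $0\le v_z\le1$ and $\psi_i/\sqrt k=\inf_\nu\{\nu+v(0,0)/\beta\}$. Put $Y_s=B_s+\int_0^s\gamma(t)X_t\,dt$. By It\^o's formula and $v_zX_s-v_z^2/2\le X_s^2/2$,
\[
v(0,0)+\frac12\int_0^1\gamma\,\E X_s^2\,ds\ge\E(Y_1-\nu)_+\ge\E[X(Y_1-\nu)]=\E[XB_1]-\beta\nu+\int_0^1\gamma\,\E X_s^2\,ds .
\]
This is \eqref{eq:mart}. For the last claim, take $q=p$ in \eqref{eq:P} and use $\frac12(1-p_j^2)=\int_{p_j}^1s\,ds$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cubic}]
Write $f=f_\beta$ and $\omega(\gamma)=2f(\gamma)-\gamma/2$, so that $U/\sqrt k=\min_{\gamma\ge0}\omega$. Let $\nu$ and $\rho$ be as in \eqref{eq:rho}.

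\emph{Step 1: the martingale behind lifted RDT.} Let $Y$ have the Wiener law on $[0,1]$ tilted by $e^{\gamma(Y_1-\nu)_+}$, and let $X=\mathbf 1_{\{Y_1>\nu\}}$. Stationarity in $\nu$ says that $\E X=\beta$, that is,
\begin{equation}\label{eq:stat}
\E e^{\gamma(Z-\nu)_+}=\frac{e^{\gamma^2/2-\gamma\nu}\Phi(\gamma-\nu)}\beta=\frac{\Phi(\nu)}{1-\beta}.
\end{equation}
It follows that
\begin{equation}\label{eq:rho2}
\rho=\frac{\phi(\gamma-\nu)}{\Phi(\gamma-\nu)}=\frac{1-\beta}\beta\,\frac{\phi(\nu)}{\Phi(\nu)} .
\end{equation}
Take $\gamma(s)\equiv\gamma$ in the proof of Lemma \ref{lem:mart}. Then $X_s=v_z(s,Y_s)$, and $B=Y-\gamma\int_0^\cdot X_s\,ds$ is a Brownian motion by Girsanov's theorem. Both inequalities in that proof are equalities.

Write $R_\gamma$ for the function $R$ of this martingale, and put $I(\gamma)=\int_0^1R_\gamma$ and $E_\gamma=\E[XB_1]/\beta$. By \eqref{eq:mart}, $f(\gamma')\ge E_\gamma+\gamma'I(\gamma)/2$ for all $\gamma'\ge0$, with equality at $\gamma'=\gamma$. So $f$ is convex, and $f'=I/2$ on $(0,\infty)$. Differentiating \eqref{eq:f} gives $(\gamma f)'=\E[Y_1\mid Y_1>\nu]=\gamma+\rho$. Hence
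\begin{equation}\label{eq:id}
f+\frac{\gamma I}2=\gamma+\rho,\qquad 2E_\gamma=\omega+\gamma\Big(\frac12-I\Big)=\gamma+2\rho+2\gamma\Big(\frac12-I\Big).
\end{equation}

\emph{Step 2: the optimal parameters.} Let $\beta\to1$. Since $I(0)\ge\beta>1/2$, the minimum of $\omega$ is at $\gamma=0$. There $\Phi(\nu)=1-\beta$, so $|\nu|\sim\sqrt{2L}$, $\rho\sim\rho_*$ and $U/\sqrt k=2\rho$.

Now let $\beta\to0$. Then $\cH=L+1+O(\beta)$. Put $\gamma_*=2\sqrt\cH$ and consider $|\gamma-\gamma_*|\le1$. Equation \eqref{eq:stat} reads
\[
\gamma\nu+\log\Phi(\nu)-\log\Phi(\gamma-\nu)=\gamma^2/2+L+\log(1-\beta).
\]
The left side has derivative at least $\gamma$ in $\nu$. At $\nu=\gamma/2+L/\gamma$, the two sides differ by at most $\beta^{1/8+o(1)}$. Therefore
\begin{equation}\label{eq:nu}
\nu=\frac\gamma2+\frac L\gamma+O(\beta^{1/9}),\qquad\nu\sim\tfrac32\sqrt L,\qquad\gamma-\nu\sim\tfrac12\sqrt L,\qquad\rho=\beta^{1/8+o(1)} .
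\end{equation}
Substitute \eqref{eq:stat} into \eqref{eq:f}. Using \eqref{eq:rho2} and the Mills ratio, we get
\begin{equation}\label{eq:fe}
f=\frac\gamma2+\frac{\cH-\epsilon}\gamma,\qquad
\epsilon:=-\log\Phi(\gamma-\nu)-\frac{1-\beta}\beta\log\Phi(\nu)\sim\frac\rho{\gamma-\nu}+\frac\rho\nu\sim\frac{8\rho}{3\sqrt L}.
\end{equation}
By \eqref{eq:id}, $I(\gamma)=1-\gamma_*^2/(2\gamma^2)+O(\beta^{1/9})$. So $I$ takes any prescribed value $\frac12+O(\beta^{1/9})$ at some $\gamma=\gamma_*+O(\beta^{1/10})$. At every such $\gamma$,
\[
(\gamma-\nu)^2=\frac{(L+2)^2}{4(L+1)}+o(1)=\frac{L+3}4+o(1),\qquad\text{so}\qquad\rho\sim\rho_* .
\]
The value $I=1/2$ gives a minimizer of the convex function $\omega$. There \eqref{eq:fe} yields $\omega=\gamma_*+(\gamma-\gamma_*)^2/(2\gamma)-2\epsilon/\gamma$, which is the stated expansion of $U/\sqrt k$.

\emph{Step 3: the first inequality in \eqref{eq:cubic}.} At the optimal $\gamma$ we have $1+\gamma+|\nu|=O(\sqrt L)$ in both limits. So Lemma \ref{lem:soft} applies with $\vartheta=4\pi^2/(3\rho)$. Theorem \ref{thm:explicit} gives
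\[
\frac{P-U}{\sqrt k}\le\Big(\frac{\pi^2}3+o(1)\Big)\frac\rho{\vartheta^2}-\Big(\frac12-o(1)\Big)\frac{\rho^2}\vartheta=-\Big(\frac3{16\pi^2}-o(1)\Big)\rho^3 .
\]

\emph{Step 4: a faster martingale.} Fix $K>1$, and put $\tau=3K\rho_*^2/(16\pi)$ and $T=1-\tau$. If $\beta\to1$, take $\gamma=0$. If $\beta\to0$, use Step 2 to choose $\gamma$ with
\begin{equation}\label{eq:choice}
\tau+TI(\gamma)=\tfrac12+\beta^{2/5}.
\end{equation}
In both cases $\rho\sim\rho_*$. Run the martingale of Step 1 on $[0,T]$, with Brownian motion $\sqrt TB_{s/T}$, and continue that motion independently up to time $1$. The new martingale has $R(s)=R_\gamma(\min(s/T,1))$, and its value in Lemma \ref{lem:mart} is $2\sqrt TE_\gamma$.

For $\gamma=0$ this value is $2\rho\sqrt T$. Under \eqref{eq:choice} we have $\frac12-I=(\tau/2-\beta^{2/5})/T$. The two expressions for $2E_\gamma$ in \eqref{eq:id} then give
\[
2\sqrt TE_\gamma=\omega(\gamma)+\frac{\gamma\tau}2-\frac\tau2(\gamma+2\rho)+O(\gamma\tau^2+\gamma\beta^{2/5}).
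\]
In both cases, therefore,
\[
2\sqrt TE_\gamma\ge\frac U{\sqrt k}-\Big(\frac{3K}{16\pi}+o(1)\Big)\rho_*^3 .
\]
As $K>1$ is arbitrary, it remains to show that, for $\beta$ close enough to $0$ or $1$,
\[
J(t):=\int_t^1(R(s)-s)\,ds=\frac{(1-t)^2}2-\int_t^1(1-R(s))\,ds\ge0\qquad(0\le t\le1).
\]

\emph{Step 5: the constraint near $t=1$.} Let $\E_0$ denote the untilted Wiener expectation, and put
\[
N_s^+=\E_0\big[e^{\gamma(Y_1-\nu)}\mathbf 1_{\{Y_1>\nu\}}\mid Y_s\big],\qquad N_s^-=\E_0\big[\mathbf 1_{\{Y_1\le\nu\}}\mid Y_s\big],\qquad N_s=N_s^++N_s^-\ge1 .
\]
For the martingale of Step 1, $X_s=N_s^+/N_s$, and the tilted density up to time $s$ is $N_s/N_0$. Hence
\begin{equation}\label{eq:R}
\beta R_\gamma(s)=\E_0\frac{(N_s^+)^2}{N_sN_0},\qquad\beta(1-R_\gamma(s))=\E_0\frac{N_s^+N_s^-}{N_sN_0}.
\end{equation}
Let $s=1-z$ and $u=Y_s-\nu$. With independent standard normals $Z_1,Z_2$, the product $N_s^+N_s^-$ is the mean of
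\[
e^{\gamma(u+\sqrt zZ_1)}\,\mathbf 1_{\{-\sqrt zZ_1<u\le-\sqrt zZ_2\}} .
\]
Under $\E_0$, the density of $u$ is at most $s^{-1/2}\phi(\nu)e^{|\nu u|}$. Integrating over $u$ first and using $N_s\ge1$ gives
\[
1-R_\gamma(1-z)\le\rho\sqrt{z/s}\ \E\Big[(Z_1-Z_2)_+\,e^{(\gamma+|\nu|)\sqrt z(|Z_1|+|Z_2|)}\Big].
\]
Uniformly for $z\le L^{-2}$, the right side is $(1+o(1))\rho\sqrt{z/\pi}$.

For $t\ge T$ we clearly have $J(t)\ge0$. Let $\tau<1-t\le L^{-2}$. The elementary bound $(z-\tau)^{3/2}\le3\sqrt3\,z^2/(16\sqrt\tau)$, valid for $z\ge\tau$, gives
\[
\int_t^1(1-R)\le(1+o(1))\frac{2\rho}{3\sqrt\pi}(1-t-\tau)^{3/2}\le\frac{1+o(1)}{\sqrt K}\,\frac{(1-t)^2}2 .
\]
So $J(t)\ge0$ in this range.

\emph{Step 6: the constraint for $1-t\ge L^{-2}$.} Since $R$ is nondecreasing, $J(t)\ge0$ whenever $1-R(t)\le L^{-2}/2$. As $R\ge\beta$, this settles the case $\beta\to1$.

Let $\beta\to0$. By \eqref{eq:nu}, $N_s^+\le(1+o(1))\beta\,e^{\gamma Y_s-\gamma^2s/2}$, and $\gamma^2\sim4L$. For $\lambda\in(0,1)$ we have $N_s^+N_s^-/N_s\le\min(N_s^+,1)\le(N_s^+)^\lambda$. So \eqref{eq:R} gives
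\[
R_\gamma(s)\le\beta^{1-4s+o(1)},\qquad1-R_\gamma(s)\le\beta^{(1-\lambda)(2s\lambda-1)+o(1)} .
\]
For each fixed $s>1/2$, choosing $\lambda>1/(2s)$ shows that $1-R(s)$ is at most a positive power of $\beta$. This settles $t\ge3/4$. It also shows that $R\to1$ on $(1/2,1]$. Hence, uniformly for $t\in[1/8,3/4]$,
\[
J(t)\ge\tfrac12\min(t,1-t)^2-o(1)>0 .
\]
Finally, \eqref{eq:choice} says that $J(0)=\beta^{2/5}$. For $t\le1/8$ we get
\[
J(t)\ge J(0)-R(1/8)\ge\beta^{2/5}-\beta^{1/2+o(1)}>0 .
\]
Lemma \ref{lem:mart} now gives the second inequality in \eqref{eq:cubic}.
\end{proof}

\begin{corollary}
Consider the square case with $n\to\infty$.
\begin{enumerate}
\item Suppose $k/n\to0$ with $k\ge n^{2/3}$, or $k/n\to1$ with $n-k\ge n^{25/27}$. Then
\[
\Big(\frac3{16\pi^2}-o(1)\Big)\rho_*^3\le\frac U{\sqrt k}-\sqrt k\,\E\xi\le\Big(\frac3{16\pi}+o(1)\Big)\rho_*^3 .
\]
\item Suppose $k/n\to0$ with $k\ge n^{2/5}$. Then
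\[
\sqrt k\,\E\xi=2\sqrt{1+\log\frac1\beta}-\Big(\frac{8e^{-3/8}}{3\sqrt{2\pi}}+o(1)\Big)\frac{\beta^{1/8}}{\log(1/\beta)} .
\]
\end{enumerate}
Both statements also hold in the linear regime, when $n\to\infty$ first and $\beta$ then tends to the endpoint.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, $|P/\sqrt k-\sqrt k\,\E\xi|\le CS^{3/10}/\sqrt k$. In the linear regime this tends to zero. For $\beta\to0$ it is at most $Ck^{-1/5}L^{3/10}$. If $k\ge n^{2/3}$, then $k\ge\beta^{-2}$ and the error is $o(\beta^{3/8})$. If $k\ge n^{2/5}$, then $k\ge\beta^{-2/3}$ and the error is $o(\beta^{1/8}/L)$. For $\beta\to1$ with $n-k\ge n^{25/27}$, the error is at most $Cn^{-1/5}((1-\beta)L)^{3/10}\le C(1-\beta)^3L^{3/10}=o(\rho_*^3)$. Now apply Theorem \ref{thm:cubic}.
\end{proof}

\section{Conclusion}

The fully lifted dual \eqref{eq:P} bounds the normalized largest average submatrix value from above in all dimensions, and it exceeds that value by at most $CS^{3/10}$. Lifted RDT is never exact. In the square case its error has order $\rho_*^3$ at both ends of the range of $\beta$. This is small for large submatrices, in line with the simulations of \cite{Sto}.

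We do not claim that the exponent $3/10$ is optimal, and we have not determined the exact constant in \eqref{eq:cubic}. Our results concern the optimal value only. They do not decide whether a statistical-computational gap exists.

\begin{thebibliography}{99}\small
\bibitem{AC} A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.} 335, 2015.
\bibitem{BDN} S. Bhamidi, P. S. Dey and A. B. Nobel. Energy landscape for large average submatrix detection problems in Gaussian random matrices. \emph{Probab. Theory Related Fields} 168, 2017.
\bibitem{BGG} S. Bhamidi, D. Gamarnik and S. Gong. Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms. \emph{Electron. Commun. Probab.} 31, 2026.
\bibitem{BCHIM} J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat. Free energy of non-convex vector spin glasses. arXiv:2610.18744, version of December 2026.
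\bibitem{BM} J. Boursier and J.-C. Mourrat. Free energy of non-convex multi-species Ising spin glasses with external fields. arXiv:2610.18350.
\bibitem{CCM} F. Camilli, P. Contucci and E. Mingione. Interpolation is all you need: mean-field spin-glasses beyond convexity. arXiv:2612.24240.
\bibitem{CIM} H.-B. Chen, V. Issa and J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636.
\bibitem{CS} W.-K. Chen and A. Sen. Asymptotics of norms of random rectangular matrices. arXiv:2612.41302.
\bibitem{Dar} J. N. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 35, 1964.
\bibitem{EKOZ} V. Erba, F. Krzakala, R. P\'erez Ortiz and L. Zdeborov\'a. Statistical mechanics of the maximum-average submatrix problem. \emph{J. Stat. Mech.}, 013403, 2024.
\bibitem{GJS} D. Gamarnik, A. Jagannath and S. Sen. The overlap gap property in principal submatrix recovery. \emph{Probab. Theory Related Fields} 181, 2021.
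\bibitem{GL} D. Gamarnik and Q. Li. Finding a large submatrix of a Gaussian random matrix. \emph{Ann. Statist.} 46, 2018.
\bibitem{Gue} F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233, 2003.
\bibitem{HK} A. Hegade K. R. and E. C. K{\i}z{\i}lda\u{g}. Large average subtensor problem: ground-state, algorithms, and algorithmic barriers. arXiv:2506.17118.
\bibitem{Ho} F.-H. Ho. Convergence of the free energy of vector spin glasses with non-convex interactions. arXiv:2609.39307.
\bibitem{Mou} J.-C. Mourrat. Un-inverting the Parisi formula. arXiv:2308.10715.
\bibitem{PL} \emph{Phase transitions in 1D spin glass models with power law interactions with and without a random field.} arXiv:2612.43423.
\bibitem{Pre} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem{SWPN} A. A. Shabalin, V. J. Weigman, C. M. Perou and A. B. Nobel. Finding large average submatrices in high dimensional data. \emph{Ann. Appl. Stat.} 3, 2009.
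\bibitem{SK} D. Sherrington and S. Kirkpatrick. Solvable model of a spin-glass. \emph{Phys. Rev. Lett.} 35, 1975.
\bibitem{StoFL} M. Stojnic. Fully lifted random duality theory. arXiv:2312.00070.
\bibitem{Sto} M. Stojnic. RDT based upper bounds on the largest average submatrix values. arXiv:2609.18312.
\bibitem{SN} X. Sun and A. B. Nobel. On the maximal size of large-average and ANOVA-fit submatrices in a Gaussian random matrix. \emph{Bernoulli} 19, 2013.
\end{thebibliography}
\end{document}
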